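# A Speed Limit for Cooperative Inference without Exact Common Ground

Claude

*Autonomous unpublished manuscript*

## Abstract

A cooperative teacher chooses each example in light of what the learner is thought to believe already. The two agents never agree exactly about this, and in a long conversation their disagreement has time to grow. We determine how much communication can be guaranteed. We study Sequential Cooperative Bayesian Inference (SCBI) for a hypothesis that moves as a Markov chain with Dobrushin coefficient $\rho$. If the data carry $R$ nats per round under exact common ground, they carry at least $\min\{R,\log(1/\rho)-3\}$ to a learner who does not know the teacher's prior. Up to an absolute additive constant, nothing more can be guaranteed, however small the learner's uncertainty. The same limit governs stability. Below it, beliefs merge exponentially fast and misspecification does not accumulate. Just above it, an arbitrarily small uncertainty can defeat every learning algorithm, while a literal teacher is still understood. The positive results follow from a dimension-free inequality that bounds the expansion of beliefs under Sinkhorn scaling by the information transmitted.

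## 1. Introduction

People who teach rarely start afresh with each example. They rely on what has been established and add what is new. Such reliance on common ground underlies models of pedagogy (Shafto et al., 2014), pragmatics (Frank & Goodman, 2012) and value alignment (Fisac et al., 2017). It is explicit in SCBI, introduced by Wang, Wang and Shafto (2020a), where both agents recompute the likelihood in every round from the learner's current belief.

Those authors proved consistency and a rate of convergence under exact common ground. Their simulations suggested that SCBI is also efficient and stable. All of this concerns a single hypothesis, which holds a finite amount of information. In a conversation, a curriculum, or a collaboration with shifting goals, new information keeps arriving, and each message is interpreted using the previous ones. Does cooperation maintain the common ground on which it depends?

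We give an answer that is sharp in the worst case. Let $\rho$ measure how strongly each hypothesis influences the next. Let $R$ be the information per round under exact common ground. Without exact common ground, the rate that can be guaranteed is

$$\min\{R,\ \log(1/\rho)\}+O(1).$$

The error term is absolute: it does not depend on the matrix or on the numbers of hypotheses and data. Ordinary Bayesian inference (BI) has no such limit.

Section 2 defines the model. Section 3 states the inequality between amplification and information. Section 4 gives the speed limit, and Section 5 shows that it is also the threshold for stability. Section 6 constructs the models that attain it. Sections 7 and 8 discuss related work and implications. Proofs are in the appendices.

**Preliminaries.** Logarithms are natural. Distributions are row vectors, and all priors have full support. We write $\mathrm{TV}$ for total variation, $H$ for entropy, $\mathrm{Ent}$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. Also $x_+=\max(x,0)$ and $x^k=(x_1,\dots,x_k)$.

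Let $\mathbf M$ be a positive $n\times m$ matrix and $\theta$ a distribution on its columns. There is a unique matrix of the form $(r_d\mathbf M_{dj}v_j)$ with row sums $1$ and column sums $n\theta$ (Sinkhorn, 1967). It is smooth in $(\mathbf M,\theta)$ (Wang et al., 2020b). We denote its $d$-th row by $T_d(\theta)$, so that $\frac1n\sum_dT_d(\theta)=\theta$.

## 2. The Construction

A *model* consists of hypotheses $\mathcal H=\{1,\dots,m\}$, data $\mathcal D=\{1,\dots,n\}$, a positive matrix $\mathbf M$ relating them, and a positive transition matrix $\mathbf Q$ on $\mathcal H$. The Dobrushin coefficient of $\mathbf Q$ is

$$\rho=\rho(\mathbf Q)=\max_{i,j}\mathrm{TV}\big(\mathbf Q_{(i,\_)},\mathbf Q_{(j,\_)}\big).$$

We exclude the trivial case $\rho=0$.

### 2.1. SCBI with a Moving Hypothesis

Let $\theta_0$ be the prior that the teacher takes to be shared. The hypotheses $h_0,h_1,\dots$ form a Markov chain with $h_0\sim\theta_0$ and transition matrix $\mathbf Q$. In round $k$ the teacher knows $h_k$ and performs one round of SCBI from the prior $\theta_{k-1}\mathbf Q$:

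$$\Pr(d_k=d\mid h^k,d^{k-1})=\frac{T_d(\theta_{k-1}\mathbf Q)(h_k)}{n\,(\theta_{k-1}\mathbf Q)(h_k)},\qquad \theta_k=T_{d_k}(\theta_{k-1}\mathbf Q).$$

An SCBI learner applies the same update to its own belief $\theta^L_k$. Replacing $\mathbf Q$ by the identity recovers the original algorithm. The process can also be read as SCBI for one structured hypothesis $(h_1,h_2,\dots)$, such as a plan, whose parts are taught in turn.

Given $\theta_0$, the joint law is

$$\Pr(h^k,d^k)=n^{-k}\,\theta_1(h_1)\prod_{j=2}^k\frac{\mathbf Q(h_{j-1},h_j)}{(\theta_{j-1}\mathbf Q)(h_j)}\,\theta_j(h_j).\tag{1}$$

Summing over $h_1,\dots,h_{k-1}$ gives $n^{-k}\theta_k(h_k)$. Thus $\theta_k$ is the posterior of $h_k$, and **the data are i.i.d. uniform whatever $\theta_0$ is**. In particular, the data reveal nothing about the teacher's prior.

**Information with common ground.** Put

$$\mathcal I(\theta)=\frac1n\sum_d\mathrm{KL}(T_d(\theta),\theta),\qquad \mathcal I_j=\mathcal I(\theta_{j-1}\mathbf Q).$$

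For known $\theta_0$, Eq. (1) gives $I(h^k;d^k)=\mathbb E\sum_{j\le k}\mathcal I_j$. The lower and upper *nominal rates* are

$$R^-=\lim_{k}\frac1k\inf_{\theta_0}\mathbb E\sum_{j\le k}\mathcal I_j,\qquad R^+=\lim_{k}\frac1k\sup_{\theta_0}\mathbb E\sum_{j\le k}\mathcal I_j.$$

The limits exist by superadditivity and subadditivity.

**Information without common ground.** Now draw $\theta_0$ from a law $\mu$ and hide it. We write $I_\mu(h^k;d^k)$ for the resulting mutual information. It measures what an ideal learner can extract, knowing $\mathbf M$, $\mathbf Q$, $\mu$ and the teacher's algorithm. Since $d^k$ is independent of $\theta_0$, the chain rule gives

$$I_\mu(h^k;d^k)=\mathbb E\sum_{j\le k}\mathcal I_j-I(\theta_0;h^k\mid d^k)+I(\theta_0;h_1).\tag{2}$$

The last term lies in $[0,\log m]$.

### 2.2. Bayesian Inference as the Control

A literal teacher samples $d_k$ from the normalized column $\mathbf M_{(\_,h_k)}$, and the BI learner runs the usual hidden Markov filter. For positive $\mathbf Q$, this filter forgets its prior exponentially fast and tolerates small model errors uniformly in time, however informative the data are (Atar & Zeitouni, 1997; Le Gland & Oudjane, 2004).

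## 3. Amplification

We first need a suitable measure of disagreement. A *frame* is an $m\times r$ matrix $\Xi$ whose rows $\Xi_j\in\mathbb R^r$ sum to zero. Its columns are $r$ perturbations of a belief, and they span the volume $\mathrm{vol}(\Xi)=\det(\Xi^\top\Xi)^{1/2}$. A difference $\theta'-\theta$ is regarded as a frame with $r=1$.

**Definition 3.1.** The *log-volume* of $\Xi$ at $\theta$ is

$$V(\theta,\Xi)=\inf_\lambda\Big\{\sup_{Z\sim\lambda,\ h\sim\theta}\mathbb E\Big\langle Z,\frac{\Xi_h}{\theta(h)}\Big\rangle-\mathrm{Ent}(\lambda)\Big\}.$$

Here $\lambda$ ranges over laws on $\mathbb R^r$ with bounded support and bounded density, and the supremum is over couplings.

This is the variational problem that Santambrogio (2016) used to construct the moment measures of Cordero-Erausquin and Klartag (2015). Throughout, let

$$s=(\log(1/\rho)-3)_+.$$

**Proposition 3.2.** *If $\Xi$ has rank less than $r$, then $V(\theta,\Xi)=-\infty$. Otherwise:*

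*(a) $|V(\theta,\Xi)-\log\mathrm{vol}(\Xi)|\le C_m$, where $C_m$ depends only on $m$.*

*(b) $\log\mathrm{TV}(\theta,\theta')\le V(\theta,\theta'-\theta)\le\log\mathrm{TV}(\theta,\theta')+1$.*

*(c) $V(\theta\mathbf Q,\mathbf Q^\top\Xi)\le V(\theta,\Xi)-rs$.*

**Theorem 3.3 (Amplification).** *For every positive $\mathbf M$, all beliefs $\theta\ne\theta'$ and every frame $\Xi$,*

$$\frac1n\sum_dV\big(T_d(\theta),\,T_d(\theta')-T_d(\theta)\big)\le V(\theta,\theta'-\theta)+\mathcal I(\theta),$$

$$\frac1n\sum_dV\big(T_d(\theta),\,DT_d(\theta)\,\Xi\big)\le V(\theta,\Xi)+\mathcal I(\theta).$$

*Remark 1.* Each nat transmitted amplifies disagreement by at most one nat, and this budget is shared among all $r$ directions. There is no additive error, so the inequalities can be iterated indefinitely.

Fix the data, and let $\Lambda_k$ be the sum of $(\log\sigma)_+$ over the singular values $\sigma$ of the derivative of $\theta_0\mapsto\theta_k$.

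**Theorem 3.4.** *There is $C=C(\mathbf M)$ such that, for all $\theta_0$ and $k\ge1$,*

$$\mathbb E\Lambda_k\le\mathbb E\Big(\sum_{j\le k}\mathcal I_j-ks\Big)_++C\sqrt k.$$

In particular $\limsup_k\mathbb E\Lambda_k/k\le R^+$. In this sense the positive Lyapunov exponents of SCBI sum to at most its information rate.

## 4. Efficiency

Our main result identifies the rate that survives the loss of exact common ground.

**Theorem 4.1 (Speed limit).**

*(a) For every model and every $\mu$,*

$$\liminf_k\frac1kI_\mu(h^k;d^k)\ \ge\ \min\{R^-,\ \log(1/\rho)-3\}.$$

*(b) There is an absolute constant $C$ with the following property. For every $\rho\in(0,1)$ and $R>0$, there is a model with $\rho(\mathbf Q)\le\rho$ and $|R^\pm-R|\le C$ such that, for every $\mu$ with a bounded density,*

$$\limsup_k\frac1kI_\mu(h^k;d^k)\ \le\ \log(1/\rho)+C.$$

*In the same model, a literal teacher transmits at least $R-C$ nats per round for every $\mu$.*

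*Remark 2.* The model in (b) is chosen before $\mu$. We may take $\mu$ uniform on a ball of any positive radius, so no finite number of digits of the teacher's prior raises the bound. In (a), by contrast, the learner may know nothing about that prior.

## 5. Stability

Theorem 4.1 concerns an ideal learner and the whole sequence of hypotheses. We now consider the SCBI learner and the current hypothesis.

**Theorem 5.1 (Self-repair).** *For every model and any priors $\theta_0,\theta_0^L$, almost surely*

$$\limsup_k\frac1k\log\mathrm{TV}(\theta_k,\theta^L_k)\le R^+-\log(1/\rho)+1.$$

*If $R^+<\log(1/\rho)-1$, there are also $C,c,\alpha>0$, depending only on the model, with the following property. Let the learner use a matrix $\mathbf L$ with $|\log(\mathbf L_{dj}/\mathbf M_{dj})|\le\epsilon$ for all $d,j$. Let it use a positive transition matrix whose rows are within $\epsilon$ of those of $\mathbf Q$ in total variation. Then, for all priors and all $k$,*

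$$\mathbb E\,\mathrm{TV}(\theta_k,\theta_k^L)\le C(e^{-ck}+\epsilon^\alpha).$$

A bounded amount above this threshold, communication can break down.

**Theorem 5.2 (Breakdown).** *For every $\epsilon>0$ there is $C_\epsilon$ such that, for every $\rho\in(0,1)$, some model with $\rho(\mathbf Q)\le\rho$ and $R^+\le\log(1/\rho)+C_\epsilon$ has the following properties.*

*(a) With exact common ground, $\theta_k$ puts mass at least $1-\epsilon$ on $22$ hypotheses in every round. With a literal teacher, $d_k$ alone determines $16$ hypotheses that include $h_k$ with probability at least $1-\epsilon$.*

*(b) Whenever $\theta_0\mathbf Q\ne\theta^L_0\mathbf Q$,*

$$\liminf_k\mathbb E\,\mathrm{TV}(\theta_k,\theta_k^L)\ge1-\epsilon.$$

*(c) Let the cooperative teacher's prior be drawn from any $\mu$ with a density. For every rule that selects $22$ hypotheses from $d^k$, the probability that they include $h_k$ has upper limit at most $\epsilon$.*

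*Remark 3.* In (b) the agents have identical matrices and reason exactly. The condition on the priors cannot be weakened, since otherwise their beliefs coincide from the first round.

## 6. A Graded Scale: the Extremal Models

Suppose the teacher describes a position on a scale using one of $\ell$ grades, from "tiny" to "huge". For a literal teacher each grade denotes a fixed range. For a cooperative teacher it denotes a *quantile* of the current prior. An error in the prior therefore shifts the meanings of all grades, and the shift is magnified by the resolution $\ell$. The transition then damps the error by a factor of order $\rho$. We arrange for errors to grow when $\rho\ell$ is large.

**Parameters.** Fix $\kappa=\rho/8$, an integer $\ell\ge8$ and a rational $q\in(0,1]$. Put $\gamma=\kappa/(4\ell)$ and take an integer $\Gamma\ge8\ell\gamma^{-3}$. Let $\Omega$ consist of the midpoints of $\Gamma$ equal subintervals of $[-\frac12,\frac12]$. We then choose $\beta$ sufficiently large, and finally $\eta>0$ sufficiently small.

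**Hypotheses.** For $a,b\in[-1,1]$, define distributions on $\{1,\dots,8\ell\}$ and $\{\pm1\}^2$ by

$$\nu_a(x)=\begin{cases}(1+\kappa a)/(8\ell),&x\le4\ell,\\(1-\kappa a)/(8\ell),&x>4\ell,\end{cases}\qquad\chi_{a,b}(\mathbf c)=\frac{4+ac_1+bc_2}{16}.$$

The mean of $\chi_{a,b}$ is $(a,b)/4$. The table lists the hypotheses, a prior $\pi^z$ for each $z=(a,b)\in[-1,1]^2$, and a label $\zeta$. Here $1\le x\le 8\ell$, $1\le g\le\ell$, $c=\pm1$ and $\mathbf c\in\{\pm1\}^2$.

| Kind | Hypothesis | $\pi^z$ | $\zeta$ |
|---|---|---|---|
| scale | $(x,c)$ | $q(1-4\gamma)\,\nu_a(x)/2$ | $(c,0)$ |
| memory | $(g,\mathbf c)$ | $4q\gamma\,\chi_{b,a}(\mathbf c)/\ell$ | $\mathbf c$ |
| silent | $(\varnothing,\mathbf c)$ | $(1-q)\,\chi_{\kappa a,\kappa b}(\mathbf c)$ | $\mathbf c$ |

Silent hypotheses are omitted when $q=1$. Row $h$ of $\mathbf Q$ is $\pi^{\zeta(h)}$. Since $\pi^z$ is affine in $z$, we have $\theta\mathbf Q=\pi^z$ with $z=\sum_h\theta(h)\zeta(h)$. We call $z$ the *state* of $\theta$. Any two of the priors $\pi^z$ agree entrywise within a factor of $3$, and $\rho(\mathbf Q)\le\kappa+4\gamma\le\rho$.

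**Data.** The informative data are pairs $(g,\omega)$, with $g$ a grade and $\omega\in\Omega^{8\ell}$. There is also a silent datum $\varnothing$. We repeat rows so that $n\ge m$, the informative data have equal multiplicities, and together they form a fraction $q$ of $\mathcal D$.

Let $\mathbf G_{gx}=\exp(-\beta(8g-x-\frac72)^2)$. The nonzero entries of $\mathbf M^0$ are

$$\mathbf M^0_{(g,\omega),(x,c)}=\mathbf G_{gx}(1+c\,\omega_x),\qquad\mathbf M^0_{(g,\omega),(g,\mathbf c)}=1,\qquad\mathbf M^0_{\varnothing,(\varnothing,\mathbf c)}=1.$$

To obtain $\mathbf M$, replace each zero in the $j$-th column by $j\eta$. For small $\eta$ no two columns are proportional, so the standing assumptions of Wang et al. (2020a) on the matrix hold.

**Dynamics.** Let $p_g^a$ be row $g$ of the scaling of $\mathbf G$ with row sums $1$ and column sums $\ell\nu_a$. At $\eta=0$, with prior $\pi^z$, the posterior after $(g,\omega)$ is

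$$(1-4\gamma)\,p_g^a(x)\,\frac{1+c\,\omega_x}2\ \text{ on }(x,c),\qquad4\gamma\,\chi_{b,a}(\mathbf c)\ \text{ on }(g,\mathbf c).\tag{3}$$

After $\varnothing$ it is $\chi_{\kappa a,\kappa b}$ on the silent hypotheses. Indeed, these rows form a scaling of $\mathbf M^0$ and average to $\pi^z$. The state is therefore updated by

$$(a,b)\mapsto\big((1-4\gamma)\langle p_g^a,\omega\rangle+\gamma b,\ \gamma a\big)\qquad\text{or}\qquad z\mapsto\kappa z/4.\tag{4}$$

The memory hypotheses make these maps injective, in the manner of the Hénon (1976) map. The silent rounds serve only to make the constant in Theorem 4.1(b) independent of $R$.

## 7. Related Work

Cooperative inference was formalized by Yang et al. (2018). Wang et al. (2020b) identified it with entropic optimal transport. They proved that one round depends smoothly on common ground, and observed that greedier agents are more sensitive to errors in it. Milli and Dragan (2019) showed that wrongly assuming a pedagogic teacher can be harmful. The closest work is Wang et al. (2020a), whose results and stability conjecture concern a fixed hypothesis. We address the complementary question of what happens when information keeps arriving.

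Related principles appear in other fields. In posterior matching, the outputs are i.i.d. and the posterior is magnified at a rate given by mutual information (Shayevitz & Feder, 2011). Data-rate theorems require a channel to carry at least the sum of the unstable exponents of a given system (Nair & Evans, 2004). In Theorem 3.4 the instability belongs to the inference itself, and the hypotheses need have no geometry. Driving two posteriors with the same innovations is also the idea behind the parallel coupling of Klartag and Lehec (2025).

We borrow the functional $V$ from Santambrogio (2016) and the covering argument in Appendix B.1 from Ruelle (1978). Controlling nearby trajectories through negative moments is a standard method in random dynamics (Baxendale & Stroock, 1988). To our knowledge, the amplification inequality and the speed limit are new.

## 8. Conclusions

Cooperation amplifies disagreement at most as fast as it transmits information, while changes of hypothesis erase disagreement. Below $\log(1/\rho)-1$ nats per round, common ground repairs itself. Above $\log(1/\rho)+O(1)$, the additional information can be inaccessible to anyone who lacks the teacher's exact prior. Smoothness of each round is therefore not enough to make a long interaction robust.

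The limit is a worst-case one, and particular models may be stable at higher rates. Because of the additive constants, our guarantees say nothing when $\rho$ is close to $1$. Deciding which slowly changing models are stable remains open.

## A. Proofs of the Amplification Results

We use Kantorovich duality in the following form (Santambrogio, 2015, Chapter 1). Given $S_1,\dots,S_m\in\mathbb R^r$, some coupling of $Z\sim\lambda$ and $h\sim\theta$ maximizes $\mathbb E\langle Z,S_h\rangle$. A coupling does so if and only if there is $b\in\mathbb R^m$ with

$$h\in\arg\max_j\{\langle Z,S_j\rangle-b_j\}\quad\text{almost surely}.\tag{5}$$

### A.1. Proof of Proposition 3.2

For a compact convex set $K\subset\mathbb R^r$ with Lebesgue measure $|K|$, put

$$F_\Xi(K)=\sum_j\max_{y\in K}\langle y,\Xi_j\rangle,\qquad U(\Xi)=\sup\{|K|:F_\Xi(K)\le1\}.$$

The function $F_\Xi$ is monotone, homogeneous and translation invariant. If $y,y+v\in K$, then

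$$F_\Xi(K)\ge\sum_j\langle v,\Xi_j\rangle_+=\tfrac12\|\Xi v\|_1.\tag{6}$$

We claim that

$$(r/e)^r\,U(\Xi)\le e^{-V(\theta,\Xi)}\le r!\,U(\Xi).\tag{7}$$

For the left inequality, take $\lambda$ uniform on $rK$, where $F_\Xi(K)\le1$. Every coupling then has correlation at most $r$. If $\Xi$ has rank less than $r$, then $K$ can be stretched along its kernel, so $U=\infty$ and $V=-\infty$.

For the right inequality, assume rank $r$ and fix $\lambda$. Take an optimal coupling for $S_j=\Xi_j/\theta(j)$, and normalize $b$ in (5) by $\sum_j\theta(j)b_j=0$. Put $\varphi(y)=\max_j\{\langle y,S_j\rangle-b_j\}$. Averaging over $j\sim\theta$ shows that $\varphi\ge0$. The optimal correlation equals $\mathbb E\varphi(Z)$.

The set $K_t=\{\varphi\le t\}$, if nonempty, satisfies $F_\Xi(K_t)\le t$ and is bounded by (6). Hence $|K_t|\le t^rU(\Xi)$. Gibbs' inequality gives

$$\exp\big(\mathrm{Ent}(\lambda)-\mathbb E\varphi(Z)\big)\le\int e^{-\varphi}=\int_0^\infty e^{-t}|K_t|\,dt\le r!\,U(\Xi).$$

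This proves (7).

(a) For invertible $A$ we have $U(\Xi A)=U(\Xi)/|\det A|$. It therefore suffices to treat $\Xi$ with orthonormal columns. Then the ball of radius $1/m$ has $F_\Xi\le1$, and by (6) every set with $F_\Xi\le1$ has diameter at most $2$. Apply (7).

(b) For $r=1$ we have $U(\theta'-\theta)=1/\mathrm{TV}(\theta,\theta')$. Apply (7).

(c) Any coupling of $Z$ with $h'\sim\theta\mathbf Q$ can be extended by drawing $h$ from its conditional law given $h'$. The resulting coupling of $Z$ with $h\sim\theta$ has the same correlation for $\Xi$ as the original has for $\mathbf Q^\top\Xi$. Thus $V$ does not increase.

Next let $K$ be symmetric about the origin. For any points $y_i\in K$, put $\bar y_j=\sum_i\mathbf Q_{ji}y_i$. Then $\bar y_j-\bar y_1\in\rho(K-K)=2\rho K$, so

$$\sum_i\langle y_i,(\mathbf Q^\top\Xi)_i\rangle=\sum_j\langle\bar y_j-\bar y_1,\Xi_j\rangle\le2\rho F_\Xi(K).$$

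Hence $F_{\mathbf Q^\top\Xi}(K)\le2\rho F_\Xi(K)$.

Every convex body $K$ contains a centrally symmetric one of volume at least $2^{-r}|K|$, because $\int_{2K}|K\cap(y-K)|\,dy=|K|^2$. Therefore $U(\mathbf Q^\top\Xi)\ge(4\rho)^{-r}U(\Xi)$. By (7) and $r!\le r^r$, the increase in $V$ is at most $r\log(4e\rho)$. Since $\log(4e)<3$, part (c) follows. ∎

### A.2. Proof of Theorem 3.3

Write $p_d=T_d(\theta)$. Let $\Xi$ be the frame on the right side of the inequality and $\Xi^d$ the frame on the left. In both cases,

$$\frac1n\sum_d\Xi^d=\Xi,\qquad\frac{\Xi^d_j}{p_d(j)}=t_d\psi_j+y_d,\tag{8}$$

for some scalars $t_d>0$ and vectors $\psi_j,y_d\in\mathbb R^r$. For the finite difference, this holds because $T_d(\theta')(j)/p_d(j)$ is a row factor times a column factor. For the derivative, differentiate $\log p_d(j)=\log r_d+\log\mathbf M_{dj}+\log v_j$.

Fix $\lambda$, and couple $Z\sim\lambda$ with $h\sim\theta$ optimally for the vectors $\psi_j$. Given $(Z,h)$, draw $d$ with probability $p_d(h)/(n\theta(h))$. Then $d$ is uniform. Conditionally on $d$, we have $h\sim p_d$, and $Z$ has a law $\lambda_d$ with bounded support and bounded density.

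Condition (5) survives conditioning on $d$. It also survives replacing $\psi_j$ by $t_d\psi_j+y_d$ and $b$ by $t_db$. So for every $d$, the conditional coupling is optimal for the vectors $\Xi^d_j/p_d(j)$. Using $\lambda_d$ in Definition 3.1 gives

$$\frac1n\sum_dV(p_d,\Xi^d)\le\mathbb E\Big\langle Z,\frac{\Xi^d_h}{p_d(h)}\Big\rangle-\frac1n\sum_d\mathrm{Ent}(\lambda_d).$$

By (8), averaging over $d$ given $(Z,h)$ turns the first term into $\mathbb E\langle Z,\Xi_h/\theta(h)\rangle$. By data processing,

$$\frac1n\sum_d\mathrm{Ent}(\lambda_d)=\mathrm{Ent}(\lambda)-I(Z;d)\ge\mathrm{Ent}(\lambda)-\mathcal I(\theta).$$

Bound the correlation by its supremum over couplings, and take the infimum over $\lambda$. ∎

### A.3. Proof of Theorem 3.4

**Lemma A.1.** *There is $c=c(\mathbf M)>0$ such that, for all $d,\theta,\theta'$,*

$$c\,\mathrm{TV}(\theta,\theta')\le\mathrm{TV}(T_d(\theta),T_d(\theta'))\le n\,\mathrm{TV}(\theta,\theta').$$

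*Proof.* Write $p_i=T_i(\theta)$ and $p_i'=T_i(\theta')$, so that $p_i'(j)/p_i(j)=t_i\psi_j$. The set $A=\{p_d'>p_d\}$ is a superlevel set of $\psi$. Hence $p_i'(A)\ge p_i(A)$ for every $i$, and

$$(p_d'-p_d)(A)\le\sum_i(p_i'-p_i)(A)=n(\theta'-\theta)(A).$$

For the lower bound, $p_i$ is the normalization of $j\mapsto p_d(j)\mathbf M_{ij}/\mathbf M_{dj}$. So $\theta=\frac1n\sum_ip_i$ is a Lipschitz function of $p_d$. ∎

Let $\Xi^{(0)}$ consist of $r\ge1$ vectors from a fixed orthonormal basis of the sum-zero subspace. Let $\Xi^{(j)}$ be its image under the derivative of $\theta_0\mapsto\theta_j$. Put

$$Y_j=V(\theta_j,\Xi^{(j)})-V(\theta_{j-1}\mathbf Q,\mathbf Q^\top\Xi^{(j-1)}),$$

with $Y_j=0$ if $\mathbf Q^\top\Xi^{(j-1)}$ has rank less than $r$. Lemma A.1 and Proposition 3.2(a) give $|Y_j|\le C$. Theorem 3.3 gives $\mathbb E[Y_j\mid d^{j-1}]\le\mathcal I_j$.

The martingale $X_k=\sum_{j\le k}(Y_j-\mathbb E[Y_j\mid d^{j-1}])$ satisfies $\mathbb E|X_k|\le C\sqrt k$. By Proposition 3.2,

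$$\log\mathrm{vol}(\Xi^{(k)})\le2C_m+\sum_{j\le k}\mathcal I_j-ks+X_k.$$

Finally, $e^{\Lambda_k}$ is the largest norm of an exterior power of the derivative, including the zeroth power, which has norm $1$. Up to a factor depending on $m$, each of the other norms is bounded by the largest of the finitely many volumes above. Taking expectations proves the theorem. ∎

## B. Proofs of the Guarantees

### B.1. Proof of Theorem 4.1(a)

Divide time into blocks of length $N$, and let $S_i=\sum_{iN<j\le(i+1)N}\mathcal I_j$. Since $I_\mu(h^k;d^k)$ increases with $k$, we may assume that $N$ divides $k$. Partition $\mathbb R^m$ into cubes of side $u$. Let $\mathsf c_i$ be the cube containing $\theta_{iN}$, and put $\mathsf c=(\mathsf c_i)_{0\le i<k/N}$. Then

$$I(\theta_0;h^k\mid d^k)\le H(\mathsf c\mid d^k)+I(\theta_0;h^k\mid d^k,\mathsf c).$$

Given $d^k$ and $\mathsf c$, every $\theta_j$ is determined to within $C_Nu$. The entries of $\theta_j$ for $j\ge1$, and of $\theta_j\mathbf Q$ for $j\ge0$, are bounded away from zero. By (1), the conditional law of $h^k$ is therefore determined to within a factor $e^{C_N'uk}$. The last term is thus at most $C_N'uk$.

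The finitely many $N$-round update maps are smooth on a neighborhood of the simplex. For small $u$, the image of a cube lies within distance $u$ of its image under the linearization at any of its points. So it meets at most $Ce^{\Lambda_N}$ cubes, where $C$ depends only on $m$ and $\Lambda_N$ may be evaluated at $\theta_{iN}$. Theorem 3.4 gives

$$H(\mathsf c_{i+1}\mid\mathsf c_i,d^k)\le\mathbb E(S_i-Ns)_++C\sqrt N.$$

Insert these bounds into (2). Let $k\to\infty$ and then $u\to0$ to obtain

$$\liminf_k\frac1kI_\mu(h^k;d^k)\ge\inf_{\theta_0}\mathbb E\min\{S_0/N,\ s\}-C/\sqrt N.$$

Fix $\delta>0$. Choose $N_0$ such that $N_0$ rounds carry expected information at least $N_0(R^--\delta)$ from every prior. If $N_0$ divides $N$, then $S_0$ is a sum of $N/N_0$ bounded variables whose conditional means are at least this large. Hence $S_0\ge N(R^--\delta)+X$, where $X$ is a martingale sum with $\mathbb E|X|=O(\sqrt N)$ uniformly in $\theta_0$. Let $N\to\infty$ and then $\delta\to0$. ∎

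### B.2. Proof of Theorem 5.1

Run the teacher's update from two priors $\theta_0,\theta_0'$ on the same uniform data. Put $D_k=\mathrm{TV}(\theta_k,\theta_k')$ and $s_1=\log(1/\rho)-1$.

Multiplication by $\mathbf Q$ contracts total variation by the factor $\rho$. By Proposition 3.2(b), it lowers the log-volume of the difference by at least $s_1$. Let $Y_j$ be the change in log-volume at the following Sinkhorn step, with $Y_j=0$ if the beliefs have coincided. Then

$$D_k\le eD_0\exp\Big(\sum_{j\le k}Y_j-ks_1\Big).$$

As before, $|Y_j|\le C$ and $\mathbb E[Y_j\mid d^{j-1}]\le\mathcal I_j$.

Fix $\delta>0$. For large $N$, the sum of the $Y_j$ over any block of length $N$ has conditional mean at most $N(R^++\delta)$. Apply Hoeffding's lemma to these bounded sums. For sufficiently small $\alpha\in(0,1]$, uniformly in the priors,

$$\mathbb ED_k^\alpha\le CD_0^\alpha\,e^{\alpha k(R^+-s_1+2\delta)}.\tag{9}$$

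Markov's inequality and the Borel–Cantelli lemma prove the first assertion.

Now suppose $R^+<s_1$, and choose $\delta$ so that the exponent in (9) is negative. Let $P$ and $P'$ be the joint distributions obtained by scaling $\mathbf M$ and $\mathbf L$ to the same marginals. The row and column factors cancel in their symmetrized divergence. Pinsker's inequality therefore gives

$$4\,\mathrm{TV}(P,P')^2\le\sum_{d,j}(P-P')_{dj}\log\frac{\mathbf M_{dj}}{\mathbf L_{dj}}\le2\epsilon\,\mathrm{TV}(P,P').$$

Together with Lemma A.1, this shows that the two agents' updates of any one belief differ by at most $2n\epsilon$.

For $0\le j\le k$, start from $\theta_0^L$, use the learner's update for $j$ rounds, and use the teacher's update afterwards. Trajectories $j-1$ and $j$ differ by at most $2n\epsilon$ at time $j$, and the later data are independent of the past. By (9) and the triangle inequality for $\mathrm{TV}^\alpha$,

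$$\mathbb E\,\mathrm{TV}(\theta_k,\theta^L_k)^\alpha\le Ce^{-ck}+C(2n\epsilon)^\alpha\sum_{j\le k}e^{-c(k-j)}.$$

Since $\mathrm{TV}\le\mathrm{TV}^\alpha$, the second assertion follows. ∎

## C. Proofs for the Graded Scale

In this appendix $C$ denotes absolute constants. Put $w_g=\kappa\min(g,\ell+1-g)$. Comparison with integrals gives

$$\frac1\ell\sum_g\log w_g\ge\log(\kappa\ell)-2,\qquad\frac1\ell\sum_gw_g^{-1/2}\le3(\kappa\ell)^{-1/2}.\tag{10}$$

### C.1. Properties of the Model

Let $m_x=\min(x/8,\ell-x/8)$ and

$$B_x(a)=\ell\,\nu_a(\{1,\dots,x\})=x/8+\kappa a\,m_x.$$

We call $[B_{x-1}(a),B_x(a)]$ *cell* $x$, and $[g-1,g]$ *block* $g$. Cells have lengths in $[\frac7{64},\frac9{64}]$. So each block meets at most $11$ cells, and each cell meets at most $2$ blocks. Also,

$$m_x\ge\tfrac89\min(B_x,\ell-B_x).\tag{11}$$

**Lemma C.1.** *As $\beta\to\infty$, $p_g^a(x)$ converges uniformly in $a$ to the length of the intersection of block $g$ and cell $x$. If $w_g|a-a'|>2$, the limits of $p_g^a$ and $p_g^{a'}$ have disjoint supports. For large $\beta$ and all $g,a,a'$,*

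$$\|p_g^a-p_g^{a'}\|_\infty\ge\tfrac1{100}\min(w_g|a-a'|,1).$$

*Proof.* Write $P_{gx}=p_g^a(x)$. Call two entries $(g,x)$ and $(g',x')$ *discordant* if $(g-g')(x-x')<0$. Scaling preserves cross-ratios, so discordant entries satisfy

$$P_{gx}P_{g'x'}=\tau P_{gx'}P_{g'x},\tag{12}$$

where $\tau\le e^{-\beta}$ does not depend on $a$. Hence no limit point of $P$ has two discordant positive entries. The only such matrix with the prescribed marginals is the monotone coupling, whose entries are the stated lengths. Compactness gives uniform convergence.

Suppose cell $x$ meets block $g$ at both $a$ and $a'$. Then $B_x\in[g-1,g+\frac14]$ at both, so $\kappa m_x|a-a'|\le\frac54$. By (11), $w_g\le\frac98\kappa m_x+\frac54\kappa$. Thus $w_g|a-a'|<2$, which proves the second assertion.

For the last assertion, choose $x$ with $|B_x(a)-g+\frac12|\le\frac18$. By (11), $\kappa m_x\ge w_g/3$.

*Case 1: $\kappa m_x|a-a'|>\frac18$.* The two limiting rows assign masses to $\{1,\dots,x\}$ that differ by at least $\frac18$. Some entry therefore differs by at least $\frac1{88}$ in the limit, and by at least $\frac1{100}$ for large $\beta$.

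*Case 2: $\kappa m_x|a-a'|\le\frac18$.* Between $a$ and $a'$ we have $B_x\in[g-\frac34,g-\frac14]$, so cells $x$ and $x+1$ stay inside block $g$. For large $\beta$, any cell contained in a block gives an entry of at least $\frac1{16}$. All entries have derivative at most $\ell$ in absolute value, by Lemma A.1 applied to $\mathbf G$. Differentiating (12) shows that an entry discordant with one of size at least $\frac1{16}$ has derivative $O(\ell e^{-\beta})$.

This applies to three groups of entries $(g',x')$:

- Those with $g'<g$ and $x'>x$ are discordant with $(g,x)$.
- Those with $g'>g$ and $x'\le x$ are discordant with $(g,x+1)$.
- Those with $g'=g$ and $x'\le x-8$ are discordant with the entry of the last cell contained in block $g-1$, whose index is at least $x-7$.

The marginal constraints give

$$B_x=g-1-\sum_{g'<g,\ x'>x}P_{g'x'}+\sum_{x'\le x}P_{gx'}+\sum_{g'>g,\ x'\le x}P_{g'x'}.$$

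Hence $\sum_{x-7\le x'\le x}P_{gx'}$ has derivative $\kappa m_x+o(1)\ge w_g/4$ throughout the interval. One of these at most eight entries changes by at least $w_g|a-a'|/32$. ∎

**Lemma C.2.** *For fixed $\beta$, as $\eta\to0$, the posteriors $T_d(\pi^z)$ converge to those described in and after (3), in $C^1$ as functions of $z\in[-1,1]^2$.*

*Proof.* Suppose first that $q<1$. The bipartite support graph of $\mathbf M^0$ has two connected components. In each, the prescribed row and column totals agree for every $z$.

Fix one column in each component. Parametrize the scalings by the logarithms $y$ of all other row and column factors, together with a number $t$ that multiplies the silent rows by $e^t$ and the silent columns by $e^{-t}$.

The marginal constraints are equivalent to two groups of equations. The first consists of the constraints for all rows and all unfixed columns. The second says that the two blocks joining the components have equal mass. After division by $\eta$, it reads $e^tA(y)=e^{-t}B(y)$, with $A$ and $B$ smooth and positive.

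At $\eta=0$, the first group does not involve $t$. Its Jacobian in $y$ is, up to signs, a weighted graph Laplacian with one vertex deleted from each component, so it is invertible. The second equation determines $t$ and has nonzero derivative in $t$. The implicit function theorem, compactness of the square and uniqueness of the scaling prove the claim. If $q=1$, omit $t$ and the second equation. ∎

Let $\sigma$ denote the grade of a datum, with $\sigma=\varnothing$ for silence. For large $\beta$ and small $\eta$,

$$|\mathcal I(\pi^z)-q\log\ell|\le C\qquad\text{for all }z.\tag{13}$$

Indeed, $q\log\ell\le H(\sigma)\le q\log\ell+\log2$. In the limit, $H(\sigma\mid h)\le\log2$, because each cell meets at most two blocks. By (3), the posterior given $d$ is at most $\frac32$ times the posterior given $\sigma$, so $I(h;d\mid\sigma)\le\log\frac32$. Continuity gives (13).

Now take distinct states $z=(a,b)$ and $z'=(a',b')$, and put

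$$\Delta=|a-a'|+\gamma^2|b-b'|\le3,\qquad u_g=\min(w_g\Delta,1).$$

A tilde denotes a quantity after both states have been updated with the same datum $d$. The overlap of the two posteriors is

$$A=\sum_h\sqrt{T_d(\pi^z)(h)\,T_d(\pi^{z'})(h)}\le1.$$

**Lemma C.3.** *For large $\beta$ and small $\eta$, the following hold for all distinct states. Probabilities are over uniform $\omega$, with $g$ fixed.*

*(a) $\tilde\Delta\ge\kappa\Delta/8$ after silence, and $\tilde\Delta\ge\gamma^3\Delta/4$ after an informative datum.*

*(b) $\Pr(|\tilde a-\tilde a'|\le t)\le Ct/u_g+2/\Gamma$ for all $t>0$.*

*(c) $A\le5\gamma$ whenever $w_g|a-a'|>2$.*

*(d) For $\frac12\le\alpha<1$,*

$$\mathbb E\tilde\Delta^{-\alpha}\le\frac{C}{1-\alpha}u_g^{-\alpha},\qquad\mathbb E\big[A\tilde\Delta^{-\alpha}\big]\le\frac C{1-\alpha}(w_g\Delta)^{-\alpha}.$$

*Proof.* First take $\eta=0$ and use (4). Silence gives $\tilde\Delta=\kappa\Delta/4$. For an informative datum there are two cases.

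If $|a-a'|\ge\Delta/2$, the second coordinate gives $\tilde\Delta\ge\gamma^3\Delta/2$. By Lemma C.1, some $\omega_x$ has a coefficient of absolute value at least $u_g/400$ in $\tilde a-\tilde a'$. Conditioning on the other coordinates of $\omega$ bounds the probability in (b) by $800t/u_g+1/\Gamma$.

Otherwise $\gamma^2|b-b'|>\Delta/2>|a-a'|$. Lemma A.1 gives

$$|\langle p_g^a-p_g^{a'},\omega\rangle|\le\ell|a-a'|\le\gamma|b-b'|/2.$$

Hence $|\tilde a-\tilde a'|\ge\gamma|b-b'|/2\ge\Delta/(4\gamma)\ge u_g$, and the same two bounds hold.

By Lemma C.2, a small positive $\eta$ changes $\tilde z-\tilde z'$ by $o(1)\Delta$, uniformly in the states. Since $u_g\ge\kappa\Delta/3$, parts (a) and (b) follow. Part (c) follows from Lemmas C.1 and C.2, since the memory hypotheses have mass $4\gamma$ in (3).

For (d), integrate the tail bound (b), starting from the lower bound in (a):

$$\mathbb E\tilde\Delta^{-\alpha}\le\int_0^\infty\alpha t^{-\alpha-1}\min(1,Ct/u_g)\,dt+\frac2\Gamma\Big(\frac{\gamma^3\Delta}4\Big)^{-\alpha}.$$

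The integral equals $(C/u_g)^\alpha/(1-\alpha)$. The last term is at most $\Delta^{-\alpha}/\ell\le u_g^{-\alpha}$. This proves the first bound.

If $w_g\Delta\le3$, the second bound follows because $u_g\ge w_g\Delta/3$. Otherwise $u_g=1$ and $w_g|a-a'|>2$, so $A\le5\gamma\le1/(3\ell)\le(w_g\Delta)^{-\alpha}$. ∎

### C.2. Proof of Theorem 4.1(b)

Choose $\ell$ large and $q$ rational so that $|q\log\ell-R|\le1$ and $q\log\log\ell\le1$. By (13), $|R^\pm-R|\le C$. Put $\alpha=1-1/\log\ell$.

We use the cutoff-rate inequality (Gallager, 1965). If a finite-valued $Y$ has law $P_\Theta$ given $\Theta$, and $\Theta'$ is an independent copy of $\Theta$, then

$$I(\Theta;Y)\ge-\log\mathbb E\sum_y\sqrt{P_\Theta(y)P_{\Theta'}(y)}.$$

Apply it to $\Theta=\theta_0$ and $Y=(h^k,d^k)$, conditionally on the grades $\sigma^k$. These are independent of $\theta_0$. Let $A_j$ and $\Delta_j$ be the overlap and the distance after round $j$, for two independent priors updated with the same data.

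Each ratio in (1) is at most $3$. So the expectation inside the logarithm is at most $3^k\,\mathbb E[\prod_{j\le k}A_j\mid\sigma^k]$. Since $1\le3\Delta_k^{-\alpha}$, iterating Lemma C.3(a) and (d) gives

$$\mathbb E\Big[\prod_{j\le k}A_j\,\Big|\,\sigma^k\Big]\le3\,\mathbb E[\Delta_0^{-\alpha}]\prod_{j\le k}f(\sigma_j),$$

where $f(\varnothing)=8/\kappa$ and $f(g)=Cw_g^{-\alpha}\log\ell$.

The coordinate $a_0$ is a nonconstant linear function of $\theta_0$, so it has a bounded density. Hence $\mathbb E\Delta_0^{-\alpha}<\infty$. By (10) and $\alpha\log\ell=\log\ell-1$,

$$\mathbb E\log f(\sigma_j)\le\log(1/\kappa)-q\log\ell+q\log\log\ell+C.$$

Because $d^k$ is independent of $\theta_0$, we have $I(\theta_0;Y\mid\sigma^k)=I(\theta_0;h^k\mid d^k)$. Therefore

$$\liminf_k\frac1kI(\theta_0;h^k\mid d^k)\ge q\log\ell-\log(1/\rho)-C.$$

Together with (2) and (13), this proves the upper bound.

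For the literal teacher, let $\eta\to0$ and then $\beta\to\infty$. With probability tending to one, the grade is $\lceil x/8\rceil$ for $(x,c)$, is $g$ for $(g,\mathbf c)$, and is $\varnothing$ for a silent hypothesis. In this limit, given $h_{j-1}$, each informative grade has probability at most $2q/\ell$, and their total probability is $q$. So for large $\beta$ and small $\eta$,

$$I_\mu(h^k;d^k)\ge\sum_{j\le k}\big[H(\sigma_j\mid h_{j-1})-H(\sigma_j\mid h_j)\big]\ge k(q\log\ell-C).\qquad∎$$

### C.3. Proof of Theorem 5.2

Take $q=1$ and $\ell=\lceil K/\kappa\rceil$, where $K$ is large and depends only on $\epsilon$. There are $20\ell$ hypotheses, so $R^+\le\log(20\ell)\le\log(1/\rho)+C_\epsilon$.

(a) By (3) and Lemmas C.1 and C.2, each posterior puts mass at least $1-5\gamma$ on at most $11$ cells, with two signs each. A literal grade $g$ identifies the $16$ hypotheses with $\lceil x/8\rceil=g$, and these include $h_k$ with probability at least $1-5\gamma$. Finally, $5\gamma\le1/K$.

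(b) The two initial states are distinct. Lemma C.3(d) with $\alpha=\frac12$, together with (10), gives

$$\mathbb E\Delta_{k+1}^{-1/2}\le C+CK^{-1/2}\,\mathbb E\Delta_k^{-1/2}.$$

For large $K$ it follows that $\limsup_k\mathbb E\Delta_k^{-1/2}\le C$. By (10), the same bound holds for $\mathbb Eu_g^{-1/2}$, where $g$ is the next grade. Lemma C.3(b) and $\min(1,y)\le\sqrt y$ now give

$$\limsup_k\Pr(|a_k-a_k'|\le t)\le C\sqrt t+2/\Gamma.$$

The next grade is independent of the states. Take $t=2/w_g$, average over $g$, and apply Lemma C.3(c):

$$\limsup_k\mathbb EA_k\le CK^{-1/2}.\tag{14}$$

Since $1-\mathrm{TV}(\theta_k,\theta_k^L)\le A_k$, part (b) follows.

(c) Draw two priors independently from $\mu$. Their states are almost surely distinct, so (14) remains true after averaging over them, by Fatou's lemma. The data are independent of the priors. Hence the law of $h_k$ given $d^k$ is $\bar\theta_k=\int\theta_k\,d\mu$, and

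$$\mathbb E\sum_h\bar\theta_k(h)^2=\mathbb E\sum_h\theta_k(h)\theta_k'(h)\le\mathbb EA_k.$$

By Cauchy–Schwarz, any rule selecting $22$ hypotheses succeeds with probability at most $(22\,\mathbb EA_k)^{1/2}$. The upper limit of this quantity is at most $CK^{-1/4}\le\epsilon$. ∎

## References

Atar, R. and Zeitouni, O. Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.*, 33, 1997.

Baxendale, P. H. and Stroock, D. W. Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields*, 80, 1988.

Cordero-Erausquin, D. and Klartag, B. Moment measures. *J. Funct. Anal.*, 268, 2015.

Fisac, J. F. et al. Pragmatic-pedagogic value alignment. *ISRR*, 2017.

Frank, M. C. and Goodman, N. D. Predicting pragmatic reasoning in language games. *Science*, 336, 2012.

Gallager, R. G. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inform. Theory*, 11, 1965.

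Hénon, M. A two-dimensional mapping with a strange attractor. *Comm. Math. Phys.*, 50, 1976.

Klartag, B. and Lehec, J. Thin-shell bounds via parallel coupling. arXiv:2507.15495, 2025.

Le Gland, F. and Oudjane, N. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Ann. Appl. Probab.*, 14, 2004.

Milli, S. and Dragan, A. D. Literal or pedagogic human? Analyzing human model misspecification in objective learning. *UAI*, 2019.

Nair, G. N. and Evans, R. J. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 43, 2004.

Ruelle, D. An inequality for the entropy of differentiable maps. *Bol. Soc. Brasil. Mat.*, 9, 1978.

Santambrogio, F. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

Santambrogio, F. Dealing with moment measures via entropy and optimal transport. *J. Funct. Anal.*, 271, 2016.

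Shafto, P., Goodman, N. D. and Griffiths, T. L. A rational account of pedagogical reasoning: Teaching by, and learning from, examples. *Cognitive Psychology*, 71, 2014.

Shayevitz, O. and Feder, M. Optimal feedback communication via posterior matching. *IEEE Trans. Inform. Theory*, 57, 2011.

Sinkhorn, R. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly*, 74, 1967.

Wang, J., Wang, P. and Shafto, P. Sequential cooperative Bayesian inference. *ICML*, 2020a. arXiv:2002.05706.

Wang, P., Wang, J., Paranamana, P. and Shafto, P. A mathematical theory of cooperative communication. *NeurIPS*, 2020b. arXiv:1910.02822.

Yang, S. C.-H. et al. Optimal cooperative inference. *AISTATS*, 2018.
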